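# How Much Can Pseudo-Labels Make the Semi-Supervised Gibbs Algorithm Overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far pseudo-labeling can raise the expected generalization error (gen-error) of the semi-supervised Gibbs algorithm. He, Aminian, Bu, Rodrigues and Tan expressed this error as a difference of symmetrized KL informations plus a log-partition remainder. We first give an exact formula that has no partition function and holds for arbitrary pseudo-labelers. The bound on its remainder is smaller than theirs by the factor $(1+\eta)\sqrt n$, where $n$ is the number of labeled samples and $\eta$ is the mixing weight, and its constant is optimal. We then find the worst-case gen-error for bounded losses, up to $O(\sqrt{\log n/n})$ and uniformly in all other parameters. The pseudo-labels enter through a single number: the smaller of their mutual information with the labeled data and an explicit *capacity* of the Gibbs step. As an application, we show that in binary classification at inverse temperature $\alpha$, with $\log n\ll\alpha\ll n$, pseudo-labeling can raise the gen-error from order $\alpha/n$ to order $\sqrt{\alpha/n}$ and no further, and we compute the leading constant.

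## 1 Introduction

Pseudo-labeling is a basic method of semi-supervised learning (SSL). A teacher fitted to the labeled data annotates the unlabeled data, and a student is trained on both (Lee, 2013). The labeled sample therefore reaches the student twice, once directly and once through the pseudo-labels. Either route can cause overfitting.

He et al. (2022a) modeled the student as a Gibbs algorithm and derived an exact expression for its gen-error. They concluded that the information shared by the labeled and pseudo-labeled data affects generalization. Their expression leaves the size of this effect open. It contains a log-partition remainder whose bound has no decay in the sample size and grows with the weight of the pseudo-labels. Moreover, its two information terms are infinite for deterministic teachers that depend on the labeled data.

This paper sharpens that characterization and determines its worst case. Our contributions are the following.

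- We give an exact formula that separates the two routes and covers every pseudo-labeler. We bound its remainder with the optimal constant and show that some loss-dependent remainder is unavoidable.
- We characterize the smallest training risk compatible with a given population risk, by a converse and a construction that match up to $O(\log n)$ nats. This yields a single-letter formula for the worst-case gen-error.
- We show that shared information matters only up to an explicit capacity. The resulting bounds hold after any number of self-training rounds.
- We compute the worst-case effect of the ratio of unlabeled to labeled data in binary classification.

## 2 Related Works

**Exact characterizations:** Aminian et al. (2021) proved that the gen-error of the supervised Gibbs algorithm is a symmetrized KL information divided by the inverse temperature. Bu et al. (2022) allowed a second, independent dataset. He et al. (2022a), the closest work to ours, allowed the second dataset to depend on the first. Perlaza and Zou (2024) gave exact expressions for general algorithms using auxiliary Gibbs measures. Other analyses of self-training include He et al. (2022b) and Wu et al. (2026).

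**Bounds for the Gibbs algorithm:** High-probability bounds appear in Catoni (2007), Lever et al. (2013), Rivasplata et al. (2020) and Maurer (2024, 2025). For losses in $[0,1]$, Maurer (2024) bounds the supervised generalization gap by $\alpha/n+\sqrt{\log(1/\delta)/(2n)}$. A change of measure turns his moment inequality into the gen-error bound $t+\sqrt{I(\hat S;S)/(2n)}$, in the notation of Section 3. This is the natural benchmark for our setting. It is vacuous for $t\ge1$ and does not see the capacity. We replace it with the exact worst-case curve.

**Leakage, diversity and binning:** Our capacity has the same form as the bound of Alvim et al. (2011) on the min-entropy leakage of an $s$-differentially private mechanism. Their result does not give ours, since the Gibbs step is in general only $2s$-private (McSherry and Talwar, 2007) and also depends directly on the labeled data. Esposito et al. (2021) relate such leakage to generalization. Lemma 1 below is a probabilistic variant of the fact that diversity is at most magnitude for a positive definite similarity matrix (Willerton, 2015; Leinster and Meckes, 2016). Our construction combines the random energy model (Derrida, 1981) with binning (Wyner and Ziv, 1976).

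## 3 The Gibbs Algorithm with Arbitrary Pseudo-Labels

### 3.1 Problem Formulation

The labeled dataset $S=(Z_1,\dots,Z_n)$ consists of i.i.d. pairs $Z_i=(X_i,Y_i)\sim P_Z$. The unlabeled dataset $S_{\rm u}$ consists of $m$ i.i.d. features drawn from $P_X$, independently of $S$. A *pseudo-labeler* is any Markov kernel from $(S,S_{\rm u})$ to $[K]^m$. Here $[K]$, with $K\ge2$, is the set of labels it may output, which can be all or part of the label set. The resulting dataset is $\hat S=(\hat Z_1,\dots,\hat Z_m)$.

This model includes the conditionally i.i.d. pseudo-labels of He et al. (2022a), as well as those produced by any number of self-training rounds. All spaces are standard Borel, and logarithms are natural.

For a measurable loss $l(w,z)\in[0,\infty)$, let $L_{\rm E}(w,\cdot)$ be the average loss on a dataset, and let $L_{\rm P}(w)=\mathbb E\,l(w,Z)$. Given a prior $\pi$, an inverse temperature $\alpha>0$ and a mixing weight $\eta\ge0$, the semi-supervised Gibbs algorithm draws $W$ from

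$$
P_{W|S,\hat S}(dw)=\frac{\pi(dw)}{\Lambda(S,\hat S)}\exp\Big(-t\sum_{i=1}^n l(w,Z_i)-s\sum_{j=1}^m l(w,\hat Z_j)\Big),\tag{1}
$$

where $\Lambda$ is the partition function and

$$
t=\frac{\alpha}{(1+\eta)n},\qquad s=\frac{\alpha\eta}{(1+\eta)m}.
$$

Thus $t$ is the weight of one labeled sample and $s$ is the weight of one pseudo-labeled sample. The gen-error of a random hypothesis $V$ is

$$
\overline{\rm gen}(V)=\mathbb E[L_{\rm P}(V)-L_{\rm E}(V,S)].
$$

The symmetrized KL information $I_{\rm SKL}$ is the sum of the two KL divergences between a joint law and the product of its marginals. Its conditional version is computed under the conditional law and then averaged.

Theorem 1 of He et al. (2022a) states that

$$
\overline{\rm gen}(W)=\frac{1+\eta}{\alpha}\Big(I_{\rm SKL}(W,\hat S;S)-I_{\rm SKL}(\hat S;S)\Big)+\frac{1+\eta}{\alpha}\big(\mathbb E_{S,\hat S}-\mathbb E_S\mathbb E_{\hat S}\big)\log\Lambda .\tag{2}
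$$

For losses in $[a,b]$, they bound the last term in absolute value by $(1+\eta)(b-a)\sqrt{I(\hat S;S)/2}$.

If the pseudo-labeler is deterministic and $\hat S$ is not independent of $S$, then $P_S\otimes P_{\hat S}$ charges pairs that never occur. The difference in (2) is then $\infty-\infty$. Their Eq. (7) gives it a value by evaluating (1) on those impossible pairs.

### 3.2 Main Results

Let $\widetilde W$ be drawn from $P_{W|\hat S}$, conditionally independently of $S$ given $\hat S$. It has the same law as $W$, but it sees the labeled data only through the pseudo-labels.

**Theorem 1.** *Suppose that $\mathbb E L_{\rm P}(W)$, $\mathbb E L_{\rm E}(W,S)$ and $\mathbb E L_{\rm E}(\widetilde W,S)$ are finite. Then, for every pseudo-labeler, $I_{\rm SKL}(W;S|\hat S)$ is finite and*

$$
\overline{\rm gen}(W)=\frac{1+\eta}{\alpha}\,I_{\rm SKL}(W;S\,|\,\hat S)+\overline{\rm gen}(\widetilde W).\tag{3}
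$$

*If $l(w,Z)$ is $\sigma$-sub-Gaussian for every $w$, then $|\overline{\rm gen}(\widetilde W)|\le\sigma\sqrt{2I(\hat S;S)/n}$. In particular, for losses in $[a,b]$,*

$$
\Big|\overline{\rm gen}(W)-\frac{1+\eta}{\alpha}I_{\rm SKL}(W;S\,|\,\hat S)\Big|\le(b-a)\sqrt{\frac{I(\hat S;S)}{2n}}.\tag{4}
$$

The proof is in Appendix A. The information terms of (2) and (3) both contain $I(W;S|\hat S)$. They differ in the reverse divergence, which (3) averages over the true joint law of $(S,\hat S)$. This change improves the bound on the remainder by the factor $(1+\eta)\sqrt n$. The next result, proved in Appendix B, limits any further improvement.

**Proposition 1.**

*(i) The right-hand side of (4) cannot be multiplied by any constant smaller than 1.*

*(ii) For all $n,m,\alpha$ and all $\eta\ge2$, there are two losses with values in $[0,1]$ that give the same joint law of $(S,\hat S,W)$ but nonzero gen-errors of opposite signs. Hence no formula that uses only this joint law and the parameters is exact in general.*

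We now ask how large (2) and (3) can be. **From here on the loss takes values in $[0,1]$.** For losses in $[a,b]$, replace $\alpha$ by $\alpha(b-a)$ and multiply the gen-error by $b-a$. A *problem* is a choice of data distribution, hypothesis space, prior, loss and pseudo-labeler.

Define the *capacity* and the *effective information* by

$$
C=m\log\frac{K}{1+(K-1)e^{-s}},\qquad J=\min\{I(\hat S;S),\,C\}.\tag{5}
$$

Let $d(q\|u)$ be the binary KL divergence. Set $d_+(q\|u)=d(q\|u)$ if $q\le u$, and $d_+(q\|u)=0$ otherwise. For $p\in[0,1]$, define the *tilted risk*

$$
p_t=\frac{pe^{-t}}{1-p+pe^{-t}}.
$$

**Theorem 2.** *Fix any $n,m,\alpha,\eta$ and $K$.*

*(a) In every problem, the risks $p=\mathbb EL_{\rm P}(W)$ and $q=\mathbb EL_{\rm E}(W,S)$ satisfy*

$$
n\,d_+(q\,\|\,p_t)\le J+\log(n+1).\tag{6}
$$

*(b) Conversely, let $I_0\in[0,\infty]$ and $J_0=\min\{I_0,C\}$. Suppose that $p\in(0,1)$ and $q\in[0,1]$ satisfy*

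$$
n\,d_+(q\,\|\,p_t)\le\big(J_0-3\log(n+1)\big)_+ .
$$

*Then there is a problem with $I(\hat S;S)\le I_0$, $\mathbb EL_{\rm P}(W)=p$ and $\mathbb EL_{\rm E}(W,S)\le q+6/n$. Each of its pseudo-labels is a fixed function of $S$ and the corresponding feature.*

The two parts are proved in Appendices C and D. The labeled term in (1) can lower the training risk from $p$ to $p_t$. The pseudo-labels can lower it by a further binary divergence of $J/n$. Part (b) shows that both effects can occur in full at the same time, already in the model of He et al. (2022a).

Let $G^*(I_0)$ be the supremum of $\overline{\rm gen}(W)$ over problems with $I(\hat S;S)\le I_0$, and define

$$
\Gamma(t,R)=\sup\{p-q:\ p,q\in[0,1],\ d_+(q\|p_t)\le R\}.
$$

**Corollary 1.** *For all $n,m,\alpha,\eta,K$ and $I_0$,*

$$
\big|G^*(I_0)-\Gamma(t,J_0/n)\big|\le\sqrt{\frac{3\log(n+1)}{2n}}+\frac6n .\tag{7}
$$

*Moreover, along any sequence of parameters with $n\to\infty$ and $\sqrt{\log n/n}\ll t+\sqrt{J_0/n}\ll1$,*

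$$
G^*(I_0)=(1+o(1))\left(\frac{\alpha}{4(1+\eta)n}+\sqrt{\frac{\min\{I_0,C\}}{2n}}\right).\tag{8}
$$

He et al. (2022a) recommend choosing a pseudo-labeler with small $I(\hat S;S)$. Corollary 1 quantifies this advice. To leading order, reducing $I(\hat S;S)$ does not improve the worst case until it falls below $C$. In the regime of (8), the improvement ends once it is well below $nt^2$.

#### 3.2.1 Special Cases

- **Independent pseudo-labels.** If $\hat S$ is independent of $S$, the remainder in (3) vanishes and we recover the formula of Bu et al. (2022). The worst-case curve is $\Gamma(t,0)=\tanh(t/4)$.
- **Training on pseudo-labels alone.** If $\eta\to\infty$ with $\alpha$ fixed, then $t\to0$ and $s\to\alpha/m$. The capacity stays positive, and the second term of (8) remains. The gen-error therefore need not vanish in this limit, contrary to Case 2 in Section 3.2.1 of He et al. (2022a).
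- **Unrestricted teachers.** We always have $C\le m\log K$, and Jensen's inequality gives $C\le(1-1/K)\,\alpha\eta/(1+\eta)$. Thus $J\le\alpha$ for any teacher, any amount of unlabeled data and any number of rounds.

### 3.3 Distribution-Free Bounds Without Logarithmic Terms

The logarithm in (6) can be removed from the first-order bound (8), at the price of a factor $1+O(1/n)$.

**Proposition 2.** *Let $n\ge2$ and $c_n=\frac{2n+1}{2n-2}$. In every problem,*

$$
-\sqrt{\frac J{2n}}\ \le\ \overline{\rm gen}(W)\ \le\ c_n\left(\frac t4+\sqrt{\frac J{2n}}\right).\tag{9}
$$

*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ over $(S,\hat S,W)$,*

$$
L_{\rm P}(W)-L_{\rm E}(W,S)\le c_n\left(\frac t4+\sqrt{\frac{C+\log(1/\delta)}{2n}}\right).\tag{10}
$$

The proof is in Appendix E. The distribution-free bounds of He et al. (2022a) involve the ratio $I(\hat S;S)/I(W,\hat S;S)$ and diverge as it approaches 1. The bounds (9) involve no information measure of the output, and by (8) the two constants in the upper bound are simultaneously optimal. At $\eta=0$, (10) also lowers the term $\alpha/n$ of Maurer (2024) to $\alpha/(4n)$, apart from the factor $c_n$.

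## 4 An Application to Classification

The construction for Theorem 2(b) uses a specially designed loss and a true label outside $[K]$. We now show that the capacity is also reached by ordinary self-training.

### 4.1 Problem Setup

Let the label set be $[K]$. Take a finite class of classifiers, the uniform prior and the 0–1 loss. The teacher is an empirical risk minimizer (ERM) on $S$, and the pseudo-labels are its predictions.

**Proposition 3.** *Let $p=1-1/K$, and let $j\in\{0,\dots,n\}$ satisfy $n\,d(j/n\,\|\,p_t)\le C-3\log(n+1)$. Then some distribution and some class give*

$$
\overline{\rm gen}(W)\ge p-\frac jn-\frac5{n+1}.
$$

### 4.2 Effect of the Sample Ratio

Let $\lambda=m/n$ and choose $\eta=\lambda$, so that all $n+m$ samples have the same weight.

**Corollary 2.** *Let $n\to\infty$ with $\alpha\ll n$ and $\alpha\lambda/(1+\lambda)\gg\log n$. The supremum of the gen-error over all binary classification problems with the 0–1 loss is*

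$$
(1+o(1))\left(\frac{\alpha}{4n(1+\lambda)}+\frac12\sqrt{\frac\alpha n\cdot\frac{\lambda}{1+\lambda}}\right).\tag{11}
$$

*It is asymptotically attained by ERM teachers.*

Both results are proved in Appendix F. The first term of (11) is the supervised rate for $n+m$ labeled samples. The second is the cost of taking $m$ of the labels from a teacher. For fixed $\lambda>0$ the second term dominates, and it increases with $\lambda$. The decrease in $\lambda$ that He et al. (2022a) observed in two examples is therefore reversed in the worst case.

## 5 Concluding Remarks

The gen-error of the semi-supervised Gibbs algorithm splits exactly into a conditional symmetrized KL information and a term passed on by the pseudo-labels. Its worst case is $\Gamma(t,J/n)$, up to a uniformly vanishing error.

Three questions remain open. The two parts of Theorem 2 differ by $O(\log n)$ nats, so we do not obtain sharp constants for gen-errors of order $\sqrt{\log n/n}$ or smaller. If the true labels are confined to $[K]$, we show that the full capacity is reached only at $p=1-1/K$. Finally, we bound the most negative possible gen-error but do not determine it.

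## Appendix A. Proof of Theorem 1

We apply the argument of Aminian et al. (2021) conditionally on $\hat S$, with a truncation to handle integrability.

Let $P$ and $Q$ be the laws of $(W,S,\hat S)$ and $(\widetilde W,S,\hat S)$. They have the same $(w,\hat S)$-marginal and the same $(S,\hat S)$-marginal. Let $\rho(w|S,\hat S)$ be the density of (1) with respect to $\pi$, and let $\bar\rho(w|\hat S)=\mathbb E[\rho(w|S,\hat S)\mid\hat S]$. Both densities are positive and finite almost everywhere, so

$$
\ell:=\log\frac{dP}{dQ}=-ntL_{\rm E}(w,S)+A(w,\hat S)+B(S,\hat S),
$$

where $A=-msL_{\rm E}(w,\hat S)-\log\bar\rho$ and $B=-\log\Lambda$.

We claim that $h=A+B$ has the same finite mean under $P$ and $Q$. Since $\mathbb E_Pe^{-\ell}=\mathbb E_Qe^{\ell}=1$, we have $\mathbb E_Ph^-\le1$ and $\mathbb E_Qh^+\le1+nt\,\mathbb E_QL_{\rm E}<\infty$.

Clip $A$ and $B$ separately to $[-N,N]$, and let $h_N$ be the sum of the clipped functions. Equality of the marginals gives $\mathbb E_Ph_N=\mathbb E_Qh_N$. Clipping is odd, increasing and 1-Lipschitz, so $h_N$ lies between $0$ and $h$. Also $h_N\to h$ pointwise. By Fatou's lemma, the means of $h_N^\pm$ converge to those of $h^\pm$ under both laws. Hence $-\infty<\mathbb E_Ph=\mathbb E_Qh<\infty$, as claimed.

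It follows that

$$
I_{\rm SKL}(W;S|\hat S)=\mathbb E_P\ell-\mathbb E_Q\ell=nt\big(\mathbb EL_{\rm E}(\widetilde W,S)-\mathbb EL_{\rm E}(W,S)\big).\tag{12}
$$

Since $\mathbb EL_{\rm P}(W)=\mathbb EL_{\rm P}(\widetilde W)$ and $nt=\alpha/(1+\eta)$, this is (3).

Theorem 1 of Xu and Raginsky (2017) states that $|\overline{\rm gen}(V)|\le\sigma\sqrt{2I(V;S)/n}$ for any $V$, provided $l(w,Z)$ is $\sigma$-sub-Gaussian for all $w$. Apply it to $\widetilde W$, and use the data-processing inequality $I(\widetilde W;S)\le I(\hat S;S)$. Taking $\sigma=(b-a)/2$ gives (4). ∎

## Appendix B. Proof of Proposition 1

**(i)** We use Corollary 1, whose proof does not depend on this appendix. Take $K=2$, $m=n$, $s=1$, $t=n^{-2}$ and $I_0=\sqrt n$. For large $n$ we have $C\ge I_0$. By (8), there are problems with $I(\hat S;S)\le I_0$ and gen-error $(1+o(1))\sqrt{I_0/(2n)}$.

For fixed $\hat S$, changing $S$ changes $\rho$ by a factor of at most $e^{2nt}$. Hence $\bar\rho\le e^{2nt}\rho$. By (12), the first term of (3) is at most $e^{2nt}-1=O(1/n)$. The remainder is therefore $(1+o(1))\sqrt{I_0/(2n)}$.

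**(ii)** Let the prior and the feature distribution be uniform on $\{\pm1\}$, and let the true label be a constant $\star$. Let every pseudo-label equal $\bar X=\frac1n\sum_{i\le n}X_i$, which takes $n+1$ values. For pseudo-labels $y\ne\star$, define

$$
l_\pm(w,(x,\star))=\frac{1\mp wx}2,\qquad l_+(w,(x,y))=\frac12,\qquad l_-(w,(x,y))=\frac12-\frac{wy}{\eta}.
$$

Both losses lie in $[0,1]$. For both,

$$
L_{\rm E}(w,S)+\eta L_{\rm E}(w,\hat S)=\frac{1+\eta-w\bar X}2,
$$

so the joint laws agree. The gen-errors are $\pm\frac12\mathbb E[W\bar X]=\pm\frac12\mathbb E[\bar X\tanh(nt\bar X/2)]\ne0$. ∎

## Appendix C. Proof of Theorem 2(a)

### C.1 A Resampling Inequality

Fix $k\in\{0,\dots,n\}$, and let $A$ be a uniformly random $k$-subset of $[n]$, independent of $S$. Form $S'$ by keeping the samples indexed by $A$ and redrawing the others from $P_Z$. Define

$$
T_kf(S)=\mathbb E[f(S')\mid S].
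$$

Given $(A,S_A)$, the datasets $S$ and $S'$ are i.i.d. They are therefore exchangeable, and for bounded $f$,

$$
\mathbb E[f(S)f(S')]=\mathbb E\big[(\mathbb E[f(S)\mid A,S_A])^2\big]\ge(\mathbb Ef(S))^2.\tag{13}
$$

Let $d_{\rm H}$ be the Hamming distance on $[K]^m$, and put $\kappa(y,y')=e^{-s\,d_{\rm H}(y,y')}$.

**Lemma 1.** *Let $F(S,y)$, for $y\in[K]^m$, be measurable and bounded away from $0$ and $\infty$. Suppose that $F(S,y)\ge\kappa(y,y')F(S,y')$ for all $S,y,y'$. Let $T_k$ act on the first argument. Then*

$$
\mathbb E\max_y\frac{F(S,y)}{T_kF(S,y)}\le e^C,\qquad\text{and}\qquad\mathbb E\frac{F(S,y)}{T_kF(S,y)}\le1\ \text{ for each fixed }y.
$$

*Proof.* Let $y(S)$ be any measurable selection. Write $F$ and $G$ for the values of $F(S,y)$ and $T_kF(S,y)$ at $y=y(S)$, and put $v=F/G$. Primes denote the same quantities at $S'$. Write $\kappa=\kappa(y(S),y(S'))$. We bound $\mathbb E[\kappa vv']$ from both sides.

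By hypothesis, $\kappa F'\le F(S',y(S))$, so $\mathbb E[\kappa F'\mid S]\le G$. The inequality $2/(GG')\le G^{-2}+G'^{-2}$ and exchangeability give

$$
\mathbb E[\kappa vv']\le\mathbb E\Big[\frac{\kappa FF'}{G^2}\Big]\le\mathbb E\Big[\frac FG\Big]=\mathbb Ev.\tag{14}
$$

The matrix $\kappa(\cdot,\cdot)$ is the $m$-th tensor power of the $K\times K$ matrix

$$
\frac{1+(K-1)e^{-s}}K\,\mathbf 1\mathbf 1^\top+(1-e^{-s})\Big({\rm Id}-\frac{\mathbf 1\mathbf 1^\top}K\Big).
$$

Both summands are positive semidefinite. Expanding the tensor power gives

$$
\kappa(y,y')=e^{-C}+\sum_rg_r(y)g_r(y')
$$

for finitely many real functions $g_r$. Applying (13) to $v$ and to each $v\,g_r(y(\cdot))$ yields $\mathbb E[\kappa vv']\ge e^{-C}(\mathbb Ev)^2$. With (14), this gives $\mathbb Ev\le e^C$. Choosing $y(S)$ to be a maximizer proves the first claim.

If $y(S)$ is constant, then $\kappa=1$. In that case (13) and (14) give $(\mathbb Ev)^2\le\mathbb Ev$, which is the second claim. ∎

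**Lemma 2.** *Let $W$ follow (1), with any prior, any pseudo-labeler and any $t,s\ge0$. Let $\Phi(w,S)$ be bounded and measurable. Suppose that, for some $k$,*

$$
T_k\big[e^{\Phi(w,\cdot)-ntL_{\rm E}(w,\cdot)}\big](S)\le e^{-ntL_{\rm E}(w,S)}\quad\text{for all }w,S.\tag{15}
$$

*Then $\mathbb Ee^{\Phi(W,S)}\le e^C$ and $\mathbb E\Phi(W,S)\le J$.*

*Proof.* Define

$$
F(S,\hat S)=\int e^{\Phi(w,S)-ntL_{\rm E}(w,S)-msL_{\rm E}(w,\hat S)}\,\pi(dw),\qquad v=\frac F{T_kF},
$$

where $T_k$ acts on $S$ with $\hat S$ held fixed. By (15), $T_kF\le\Lambda$. Therefore

$$
\mathbb E[e^{\Phi(W,S)}\mid S,\hat S]=F/\Lambda\le v(S,\hat S).
$$

Changing one pseudo-label changes $F$ by a factor of at most $e^s$. Thus Lemma 1 applies for each value of $S_{\rm u}$. Since $S_{\rm u}$ is independent of $S$, its first claim gives $\mathbb Ee^{\Phi}\le\mathbb Ev\le e^C$. Jensen's inequality then gives $\mathbb E\Phi\le C$.

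Its second claim gives $\mathbb E_{P_S\otimes P_{\hat S}}v\le1$. By Jensen's inequality and the Donsker–Varadhan inequality,

$$
\mathbb E\Phi\le\mathbb E\log v\le I(\hat S;S)+\log\mathbb E_{P_S\otimes P_{\hat S}}v\le I(\hat S;S).\qquad∎
$$

### C.2 Proof of (6)

Fix $\gamma>t$ and $k\in\{0,\dots,n\}$. Put

$$
\tau=\frac{1-e^{-t}}{1-e^{-\gamma}}\in(0,1),\qquad b_k=\binom nk\tau^k(1-\tau)^{n-k},\qquad\mu(w)=\mathbb Ee^{-\gamma l(w,Z)},
$$

and

$$
\Phi(w,S)=-(\gamma-t)nL_{\rm E}(w,S)-(n-k)\log\mu(w)+\log b_k .
$$

Write $l_i=l(w,Z_i)$. The left-hand side of (15) equals

$$
\tau^k(1-\tau)^{n-k}\sum_{|A|=k}\prod_{i\in A}e^{-\gamma l_i}\ \le\ \prod_{i=1}^n\big(1-\tau+\tau e^{-\gamma l_i}\big)\ \le\ \prod_{i=1}^ne^{-tl_i}.
$$

The last step holds because $x\mapsto\log(1-\tau+\tau e^{-\gamma x})$ is convex, equals $0$ at $x=0$, and equals $-t$ at $x=1$. Thus Lemma 2 applies.

Let $\varphi_\gamma=1-p+pe^{-\gamma}$. Convexity of the exponential gives $\mathbb E\mu(W)\le\varphi_\gamma$, and hence $\mathbb E\log\mu(W)\le\log\varphi_\gamma$. The bound $\mathbb E\Phi\le J$ therefore implies

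$$
e^{-(\gamma-t)nq}\,b_k\,\varphi_\gamma^{-(n-k)}\le e^J .
$$

Sum over $k=0,\dots,n$. Since $\tau\varphi_\gamma+1-\tau=\varphi_t$, the binomial theorem gives

$$
e^{-(\gamma-t)nq}\,(\varphi_t/\varphi_\gamma)^n\le(n+1)e^J.
$$

With $\theta=\gamma-t$, we have $\varphi_\gamma/\varphi_t=1-p_t+p_te^{-\theta}$. Hence

$$
n\big[-\theta q-\log(1-p_t+p_te^{-\theta})\big]\le J+\log(n+1)\qquad\text{for all }\theta>0.
$$

The supremum of the bracket over $\theta>0$ is $d_+(q\|p_t)$. ∎

## Appendix D. Proofs of Theorem 2(b) and Corollary 1

### D.1 The Construction

The hypotheses are pairs $w=(u,v)\in[N]\times[M]$, with the uniform prior. We call $u$ the *bin* of $w$. A feature consists of mutually independent variables

$$
A_w\sim{\rm Bernoulli}(p)\quad(w\in[N]\times[M]),\qquad B_u\sim{\rm Unif}[K]\quad(u\in[N]).
$$

The true label is a constant $\star\notin[K]$. The loss is

$$
l(w,(X,\star))=A_w,\qquad l((u,v),(X,y))=\mathbf 1\{B_u\ne y\}\quad\text{for }y\in[K].
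$$

Every hypothesis has population risk $p$. The counts $V_w=nL_{\rm E}(w,S)$ are i.i.d. ${\rm Bin}(n,p)$.

Let $w^*=(u^*,v^*)$ minimize $V_w$, with ties broken in a fixed order. The pseudo-label of an unlabeled feature is its coordinate $B_{u^*}$. Since $\hat S$ is a function of $(u^*,S_{\rm u})$ and $S_{\rm u}$ is independent of $S$,

$$
I(\hat S;S)\le\log N .
$$

Thus the teacher reveals only a bin, and the student searches that bin using the labeled data.

### D.2 Proof of Theorem 2(b)

Let $j=\lceil nq\rceil$.

**Case 1: $j/n\ge p_t$.** Take $N=1$, so that $I(\hat S;S)=0$. The pseudo-labeled term in (1) is then constant in $w$. By the law of large numbers and bounded convergence,

$$
\mathbb EL_{\rm E}(W,S)=\mathbb E\,\frac{\sum_w(V_w/n)e^{-tV_w}}{\sum_we^{-tV_w}}\longrightarrow p_t\le q+\frac1n\qquad(M\to\infty).
$$

A sufficiently large $M$ proves the claim.

**Case 2: $j/n<p_t$.** Put $D=n\,d(j/n\|p_t)$ and $h=n\,d(j/n\|p)$. Since $q\le j/n<p_t$, the hypothesis gives $0<D\le J_0-3\log(n+1)$. With $\varphi_t=1-p+pe^{-t}$, direct substitution gives

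$$
D=h+tj+n\log\varphi_t .\tag{16}
$$

Choose

$$
H=(n+1)^2e^h,\qquad N=\min\{\lfloor e^{J_0}\rfloor,\lceil H\rceil\},\qquad M=\lceil H/N\rceil .
$$

Then $\log N\le I_0$ and $H\le NM\le2H$. Either $M=1$ or $N\ge e^{J_0}/2$, so $M-1\le2He^{-J_0}$. Since $J_0\le C$, we obtain

$$
NM\ge H,\qquad M-1+NMe^{-C}\le4He^{-J_0}.\tag{17}
$$

*The teacher finds a hypothesis with at most $j$ errors.* The standard bound $\mathbb P(V_w=j)\ge e^{-h}/(n+1)$ and (17) give

$$
\mathbb P(V_{w^*}>j)\le e^{-(n+1)}.
$$

*The student recovers this hypothesis.* Let $\hat V_w=mL_{\rm E}(w,\hat S)$. Since $\hat V_{w^*}=0$, on the event $\{V_{w^*}\le j\}$ we have

$$
\mathbb P(W\ne w^*\mid S,\hat S)\le e^{tj}\sum_{w\ne w^*}e^{-tV_w}e^{-s\hat V_w}.
$$

If $w$ is in the bin $u^*$, then $\hat V_w=0$. Otherwise, given $S$, the count $\hat V_w$ is ${\rm Bin}(m,1-1/K)$, so $\mathbb E[e^{-s\hat V_w}\mid S]=e^{-C}$.

Given $w^*$ and $V_{w^*}$, each other $V_w$ is a binomial variable conditioned to lie in an upper tail. The conditional mean of $e^{-tV_w}$ is therefore at most its unconditional mean $\varphi_t^n$. By (16) and (17),

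$$
\mathbb P(W\ne w^*,\,V_{w^*}\le j)\le e^{tj}\varphi_t^n\big(M-1+NMe^{-C}\big)\le4(n+1)^2e^{D-J_0}\le\frac4{n+1}.
$$

Combining the two estimates gives $\mathbb P(V_W>j)\le5/(n+1)$. Hence

$$
\mathbb EL_{\rm E}(W,S)\le\frac jn+\frac5{n+1},\tag{18}
$$

which is at most $q+6/n$. ∎

### D.3 Proof of Corollary 1

The endpoints $p\in\{0,1\}$ contribute no positive value to $\Gamma$. Theorem 2 therefore gives

$$
\Gamma\Big(t,\frac{(J_0-3\log(n+1))_+}n\Big)-\frac6n\ \le\ G^*(I_0)\ \le\ \Gamma\Big(t,\frac{J_0+\log(n+1)}n\Big).
$$

For $p\in(0,1)$, let $q(p,R)$ be the least $q\in[0,1]$ with $d_+(q\|p_t)\le R$. On $(0,p_t]$, the function $d(\cdot\|p_t)$ is decreasing and has second derivative $1/(q(1-q))\ge4$. Hence $q(p,R)-q(p,R+\varepsilon)\le\sqrt{\varepsilon/2}$, and so

$$
\Gamma(t,R+\varepsilon)\le\Gamma(t,R)+\sqrt{\varepsilon/2}.\tag{19}
$$

This proves (7).

Next, $\Gamma(t,0)=\max_p(p-p_t)=\tanh(t/4)$. Thus (19) gives $\Gamma(t,R)\le t/4+\sqrt{R/2}$. For the reverse inequality, take $p=1/2$ and let $t,R\to0$. The second derivative above is $4+o(1)$ on $[p_t-\sqrt{R/2},\,p_t]$. Therefore

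$$
p-p_t=\tfrac12\tanh(t/2)=(1+o(1))\frac t4,\qquad p_t-q(p,R)=(1+o(1))\sqrt{R/2}.\tag{20}
$$

So $\Gamma(t,R)=(1+o(1))(t/4+\sqrt{R/2})$, and (8) follows from (7). ∎

## Appendix E. Proof of Proposition 2

Let $\Delta(w,S)=L_{\rm P}(w)-L_{\rm E}(w,S)$. We use distribution-dependent priors, in the manner of Catoni (2007) and Lever et al. (2013). Keep the law of $(S,\hat S)$ fixed. For $\theta\ge0$, draw $W_\theta$ from the law proportional to

$$
\pi(dw)\,e^{-ntL_{\rm P}(w)}\,e^{n\theta\Delta(w,S)}\,e^{-msL_{\rm E}(w,\hat S)}.
$$

This is algorithm (1) with weights $(\theta,s)$ and prior proportional to $e^{n(\theta-t)L_{\rm P}}\pi$. At $\theta=t$ it is the law of $W$. Given $(S,\hat S)$, these laws are exponential tilts in $\Delta$, so $\Delta(W_\theta,S)$ is stochastically increasing in $\theta$. For $W_\theta$, condition (15) is equivalent to

$$
T_ke^{\Phi+n\theta\Delta}\le e^{n\theta\Delta}.\tag{21}
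$$

**Lower bound.** Take $\theta=0$, $k=0$ and $\Phi=-n\nu\Delta-n\nu^2/8$ with $\nu>0$. Hoeffding's lemma gives (21). By Lemma 2,

$$
\overline{\rm gen}(W)\ge\mathbb E\Delta(W_0,S)\ge-\frac J{n\nu}-\frac\nu8 .
$$

Optimizing over $\nu$ gives the left side of (9).

**Upper bounds.** We use Proposition 2.3 of Bardenet and Maillard (2015). Let $x_1,\dots,x_n$ lie in an interval of length 1 and have average $\bar x$. Let $A$ be a uniform $k$-subset of $[n]$, with $1\le k\le n-1$. Then, for $\gamma>0$,

$$
\log\mathbb E_A\exp\Big(\gamma\sum_{i\in A}(x_i-\bar x)\Big)\le\frac{\gamma^2(k+1)(n-k)}{8n}.
$$

Apply this with $x_i=L_{\rm P}(w)-l(w,Z_i)$, and apply Hoeffding's lemma to the $n-k$ redrawn samples. The result is

$$
T_ke^{n\gamma\Delta}\le\exp\Big(k\gamma\Delta+\frac{\gamma^2(n-k)(n+k+1)}{8n}\Big).\tag{22}
$$

Given $B\ge0$, set

$$
r=\sqrt{\frac B{2n}},\quad\varepsilon=\frac{t+4r}{n-1},\quad k=\lceil t/\varepsilon\rceil,\quad\theta=k\varepsilon,\quad\nu=(n-k)\varepsilon .
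$$

Then $1\le k\le n-1$, $t\le\theta<t+\varepsilon$ and $\nu>4r$. By (22) with $\gamma=n\varepsilon$, condition (21) holds for

$$
\Phi=n\nu\Big(\Delta-\frac{(n+k+1)\varepsilon}8\Big).
$$

The choice of parameters also gives

$$
\frac B{n\nu}+\frac{(n+k+1)\varepsilon}8\le\frac r2+\frac{2t+4r+3\varepsilon}8=c_n\Big(\frac t4+r\Big).\tag{23}
$$

First take $B=J$. Lemma 2 gives $\mathbb E\Phi(W_\theta,S)\le B$, so $\mathbb E\Delta(W_\theta,S)$ is at most the left side of (23).

Next take $B=C+\log(1/\delta)$. Lemma 2 and Markov's inequality give $\mathbb P(\Phi(W_\theta,S)>B)\le\delta$. Thus $\Delta(W_\theta,S)$ is at most the left side of (23) with probability at least $1-\delta$.

Since $\theta\ge t$, both bounds pass to $W$ by stochastic monotonicity. This proves (9) and (10). ∎

## Appendix F. Proofs for the Classification Example

**Proof of Proposition 3.** Define $h$, $D$ and $H$ as in Case 2 of Appendix D.2. Take $J_0=C$, $N=\lceil H\rceil$ and $M=1$, so that (17) holds.

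Let $X=(X^{(1)},\dots,X^{(N)})$, where the coordinates and the label $Y$ are independent and uniform on $[K]$. Classifier $w\in[N]$ predicts $X^{(w)}$. The losses $A_w=\mathbf 1\{X^{(w)}\ne Y\}$ are i.i.d. ${\rm Bernoulli}(1-1/K)$. With $B_w=X^{(w)}$, the ERM teacher outputs $B_{w^*}$.

The proof of (18) used only the bound $D\le J_0-3\log(n+1)$, relations (16) and (17), the law of $A$ on the labeled sample, and the law of $B$ on the independent unlabeled sample. All of these hold here. Every classifier has population risk $p$, so (18) gives the claim. ∎

**Proof of Corollary 2.** Here $t=s=\alpha/(n+m)\to0$. Therefore

$$
C=m\log\frac2{1+e^{-s}}=(1+o(1))\frac{\alpha\lambda}{2(1+\lambda)},
$$

and $\log n\ll C\ll n$. The upper bound in (11) follows from (9) and $J\le C$.

For the lower bound, put $p=1/2$, $R=(C-3\log(n+1))/n$ and $j=\lceil n\,q(p,R)\rceil$. By (20), $p_t-q(p,R)\gg1/n$. For large $n$ we thus have $q(p,R)\le j/n<p_t$, and hence $d(j/n\|p_t)\le R$. Proposition 3 and (20) now give

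$$
\overline{\rm gen}(W)\ge(1-o(1))\Big(\frac t4+\sqrt{\frac C{2n}}\Big),
$$

which matches (11). ∎
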